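# Optimal Model Averaging When the Candidate Models Are Chosen From the Same Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Candidate models are usually prepared from the data, for example along a LASSO path, whereas optimality theory for model averaging treats them as given. We study arbitrary data-dependent candidates in fixed-design regression with normal errors of known variance. For any $q$ estimators with finite risks, we prove that there exist weights, using the same data and no sample splitting, whose risk exceeds that of the best estimator by $O\{\sqrt D\log(2qD)\}$. Here $D$ is of the order of one plus the risk of any pilot estimator that is given half of the information. This remainder cannot be improved in general, and we find its exact leading constant for a range of $q$. For nested least squares models ordered by any rule, we obtain asymptotic optimality over the whole weight simplex. The condition is that the optimal risk dominates, by logarithmic factors, the two-thirds power of the effective dimension times $\log p$. These weights come from a minimax argument. We also give an explicit randomized procedure that builds the candidates from a surrogate sample with nearly the same distribution as the full data.

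**KEYWORDS:** Aggregation; Asymptotic optimality; Data-dependent candidate models; LASSO path; Oracle inequality.

## 1. Introduction

Since Hansen (2007), the main justification for a choice of averaging weights has been asymptotic optimality: the resulting estimator should predict as well as the best infeasible average. This has been established for given candidate models under increasingly weak conditions; see Wan, Zhang, and Zou (2010) and Peng, Li, and Yang (2025). When the number $p$ of predictors is large, however, the candidates are not given. Ando and Li (2014) formed them by marginal screening. Zhang, Zou, Liang, and Carroll (2020) ordered the predictors along an adaptive LASSO path and averaged the resulting nested models. They pointed out that their theory applies to given candidates, so it does not cover the procedure that is actually run.

This article asks whether optimal weights still exist when the same responses are used to choose the models, to fit them, and to weight them. For normal errors with known variance, the answer has four parts.

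(a) (*Arbitrary candidates*) Oracle inequalities with leading constant one and no sample splitting are known for projections (Leung and Barron 2006), affine estimators (Dalalyan and Salmon 2012; Bellec 2018), and Lipschitz estimators (Bellec and Zhang 2021). A fit on a selected model is discontinuous, and its size does not measure its degrees of freedom (Tibshirani 2015). Sample cloning (Nemirovski 2000) allows any estimator, but compares with its risk at a larger noise level, which can be much greater. Theorem 1 allows any estimators with finite risks and compares with their risks on the full data.

(b) (*Size of the remainder*) The closest earlier results are those of Baraud, Giraud, and Huet (2014) and Bellec (2016). They allow arbitrary data-dependent supports and, unlike us, an unknown variance. They charge about $v\log p$ for a candidate with $v$ predictors. This is typically at least the order of the candidate's risk $R$, so it yields rates but not asymptotic optimality. Our charge is $(R+v\log p)^{1/2}$ times a logarithm.

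(c) (*Asymptotic optimality*) For given candidates of largest dimension $d_n$, Zhang et al. (2020) require the optimal risk $\xi_n$ to dominate $d_n\log n$ under their recommended penalty. Theorem 2 covers every data-dependent ordering. Apart from logarithmic factors, it requires only that $\xi_n$ dominate $(d_n\log p)^{2/3}$.

(d) (*The cost of reusing the data*) For $q$ fixed vectors, the unavoidable remainder is of order $\log q$. Theorem 3 shows that it is larger for data-dependent candidates. For means of norm at most $a$, with $\log a\ll\log q\ll a$, its worst-case value is asymptotic to $a\log q/\sqrt{2\pi}$.

Section 2 presents these results and an implementation. Section 3 works out an example, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Estimation and Main Results

Consider the model
$$y=\mu+\epsilon,\qquad \epsilon\sim \mathrm{Normal}(0,\sigma^2I_n),\tag{1}$$
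where $\mu\in\mathbb R^n$ is arbitrary and $\sigma$ is known. We rescale so that $\sigma=1$. The $n\times p$ predictor matrix $X$ is nonstochastic and otherwise unrestricted. For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the projection onto the columns in $S$. The letter $C$ denotes absolute constants.

### 2.1. Candidate Models and Weight Rules

The *candidates* $\widehat\mu_1(y),\dots,\widehat\mu_q(y)$ are Borel functions whose risks $R_k=E\|\widehat\mu_k-\mu\|^2$ are finite for every $\mu$. The main example is $\widehat\mu_k=P_{S_k(y)}y$, where $S_k(y)$ is selected from the data in any way.

Let $\mathcal W=\{w\in[0,1]^q:\sum_kw_k=1\}$. A *weight rule* is a Borel map from $\mathbb R^n$ to $\mathcal W$; constant vectors are included. For a weight rule $w$, write
$$\widehat\mu(w)=\sum_kw_k\widehat\mu_k,\qquad L(w)=\|\widehat\mu(w)-\mu\|^2,\qquad R(w)=E\{L(w)\}.$$
Thus $R(w)$ accounts for the randomness of both the models and the weights. Let $\xi_n=\min_{w\in\mathcal W}R(w)$, the minimum being over constant vectors.

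Our bounds involve a *pilot*. Fix $t\in[0,1)$, and let $c$ be any estimator, possibly randomized, based on an observation $y_1\sim\mathrm{Normal}(\mu,I_n/t)$. When $t=0$, $c$ is a constant vector. Define
$$D=D(\mu)=1+\frac{E\|c(y_1)-\mu\|^2}{1-t},\qquad r(\Delta,D)=\sqrt{\frac D{2\pi}}\;\Delta+\sqrt{\frac D2}\,\log(4\sqrt D).\tag{2}$$

We use two published facts. Let $u\sim\mathrm{Normal}(\mu,\kappa^2I_n)$.

- **(F1)** Penalized subset selection based on $u$, with a suitable penalty, has risk at most $C\min_S\{\|\mu-P_S\mu\|^2+\kappa^2|S|\log(2p)+\kappa^2\}$ (Birgé and Massart 2001).
- **(F2)** Let $f_1,\dots,f_M$ be fixed vectors and $\beta\ge4\kappa^2$. Their average with weights proportional to $\exp(-\|u-f_j\|^2/\beta)$ has risk at most $\min_j\|f_j-\mu\|^2+\beta\log M$ (Dalalyan and Tsybakov 2008, following Leung and Barron 2006).

### 2.2. An Oracle Inequality for Arbitrary Candidates

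The following lemma bounds how far a posterior mean moves when a label is revealed. The label will be the identity of the best competitor.

**Lemma 1.** Let $(\mu,J)$ have a finitely supported distribution on which $D(\mu)<\infty$, and let $y$ follow (1) given $(\mu,J)$. If $\sum_je^{-\Delta_j}\le1$, then
$$E\|E(\mu\mid y,J)-E(\mu\mid y)\|^2\le E\,r\{\Delta_J,D(\mu)\}.\tag{3}$$

The left side of (3) is twice the derivative, with respect to the signal-to-noise ratio, of the mutual information between $J$ and $y$ (Guo, Shamai, and Verdú 2005). That identity controls its integral over noise levels. Lemma 1 controls it at every noise level.

**Theorem 1 (Oracle inequality).** Fix the candidates and a pilot. Let $w^{(1)},w^{(2)},\dots$ be finitely or countably many weight rules, and let $\sum_je^{-\Delta_j}\le1$. There is a weight rule $\widehat w$ such that, for every $\mu\in\mathbb R^n$,
$$R(\widehat w)\le\inf_j\big[R(w^{(j)})+r\{\Delta_j,D(\mu)\}\big].\tag{4}$$
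In particular, there is a weight rule with $R(\widehat w)\le\min_kR_k+r(\log q,D)$ for every $\mu$.

The rule $\widehat w$ is not randomized, and it weights the candidates computed from the full data. The competitors $w^{(j)}$ may include any existing data-driven weights.

*Remark 1 (Choice of pilot).* Taking $t=0$ and $c=0$ gives $D=1+\|\mu\|^2$. Taking $t=1/2$ and $c=y_1$ gives $D=1+4n$. Taking $t=1/2$ and the estimator in (F1) gives
$$D\le C\big[1+\min_S\{\|\mu-P_S\mu\|^2+|S|\log(2p)\}\big].\tag{5}$$
A pilot can also be made from the candidates themselves. With $t=1/2$, clone $y_1$ into two independent $\mathrm{Normal}(\mu,4I_n)$ vectors. Compute the candidates on the first and apply (F2) to the second. Then $D\le1+2\min_kR_k^{(4)}+32\log q$, where $R_k^{(4)}$ is the risk at error variance 4.

For fixed $q$, the last choice has a simple interpretation.

> *Any estimators can be combined with a negligible relative loss, provided that the best risk diverges and that quadrupling the error variance raises it to at most a fixed power smaller than two.*

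### 2.3. Asymptotic Optimality With Data-Dependent Candidate Models

We now compete with all of $\mathcal W$. The first result needs no nesting. For $w\in\mathcal W$, let $V(w)=\sum_kw_kE\|\widehat\mu_k-\widehat\mu(w)\|^2$.

**Corollary 1.** Let $r_0=r\{\log(2q),D\}$. There is a weight rule such that, for every $\mu$,
$$R(\widehat w)\le\inf_{w\in\mathcal W}\big[R(w)+2\{V(w)r_0\}^{1/2}\big]+r_0 .$$
If $\widehat\mu_k=X\widehat\beta_k$ for all $k$, the pilot can be chosen so that $D\le C\min_k\{1+R_k+E\|\widehat\beta_k\|_0\log(2p)\}$.

Next consider nested least squares candidates, as in Zhang et al. (2020). Let
$$S_1(y)\subseteq\cdots\subseteq S_q(y),\qquad |S_k(y)|\le v_k,\qquad \widehat\mu_k=P_ky,$$
where $P_k=P_{S_k(y)}$ and $v_1\le\dots\le v_q$ are nonrandom. The sets may come from a LASSO path, forward selection, screening, or any other measurable rule. Write $P(w)=\sum_kw_kP_k$ and $\gamma_k=\sum_{l\ge k}w_l$, with $\gamma_{q+1}=0$. Define
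$$T(w)=\sum_k(\gamma_k^2-\gamma_{k+1}^2)v_k,\qquad B(w)=1+R(w)+T(w)\log(2p),\qquad \ell_n=\log(2n+q+\|\mu\|^2).$$
The effective dimension $T(w)$ is at most $v_q$. It equals $\mathrm{tr}\{P^2(w)\}$ when $P_k$ has rank $v_k$. Let $T_n$ be its value at a minimizer of $R$ over $\mathcal W$. All limits are as $n\to\infty$.

**Condition (C.1).** $\ell_n^4\,\xi_n^{-1}\to0$.

**Condition (C.2).** $\ell_n^2\,T_n\log(2p)\,\xi_n^{-3/2}\to0$.

If $q$ and $\|\mu\|$ grow at most polynomially, then $\ell_n=O(\log n)$. If also $T_n=O(\xi_n)$, both conditions follow from $\xi_n\gg\log^2(2p)\log^4n$. The relation $T_n\le\xi_n$ is automatic for given candidates of rank $v_k$. Condition (C.2) allows data-dependent candidates to violate it by a polynomial margin.

To apply Theorem 1 we discretize $\mathcal W$. For integers $K,H\ge1$, divide each of the intervals
$$[0,2^{-H}],\ [2^{-H},2^{-H+1}],\ \dots,\ [1/4,1/2]$$
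into $K$ equal parts, and reflect the resulting grid about $1/2$. (When $H=1$, only the first interval is present.) Let $\mathcal W_{K,H}$ consist of the weight vectors whose $\gamma_k$ all lie on this grid.

**Lemma 2.** We have $|\mathcal W_{K,H}|\le q^{2KH}$. For each $w\in\mathcal W$, there is a random $w'\in\mathcal W_{K,H}$, with distribution depending only on $(w,K,H)$, such that for every $y$,
$$E_{w'}L(w')\le L(w)+K^{-2}\{2L(w)+2\|P(w)\epsilon\|^2+4^{-H}\|y\|^2\}.\tag{6}$$

**Theorem 2 (Asymptotic optimality).** For any data-dependent nested least squares candidates, there is a weight rule such that, for every $\mu$,
$$R(\widehat w)\le\inf_{w\in\mathcal W}\big[R(w)+C\{B(w)^{2/3}\ell_n^{4/3}+B(w)^{1/2}\ell_n^2\}\big].\tag{7}$$
Under Conditions (C.1) and (C.2),
$$\limsup_{n\to\infty}\frac{E\{L(\widehat w)\}}{\inf_{w\in\mathcal W}R(w)}\le1.\tag{8}$$

The conclusion is one-sided because data-driven weights can outperform all constant weights.

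*Remark 2 (Parsimony).* Removing apparently overfitted models is one more data-dependent way of preparing candidates, so Theorem 2 applies after any such pruning. The average uses only predictors in the largest retained model, and it inherits any guarantee of parsimony that the pruning has. Optimality is then relative to averages of the retained models.

### 2.4. Lower Bounds

For any estimator $\widehat\mu$, not necessarily an average, define its regret by
$$G(\mu)=E\|\widehat\mu-\mu\|^2-\min_kR_k.$$
Let $\Phi$ be the standard normal distribution function and $e_i$ the $i$th coordinate vector.

**Theorem 3 (Sharpness).**

(i) Let $M\ge1$, $N\ge2$, $n=p=MN$, $X=I_n$, and $a=(2\log N)^{1/2}$. Divide the predictors into $M$ blocks of size $N$. Take as candidates the null model and, for each block, the least squares fit on those $i$ in the block with $|y_i|>a$; these are the predictors that the LASSO selects in that block. For every estimator and every $\alpha\in(0,1)$, with $b=\log\{M(1-\alpha)/\alpha\}$,
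$$(1-\alpha)G(0)+\alpha\max_iG(ae_i)\ge\alpha\big[a^2\{\Phi(b/a)-1/2\}-4a\big].\tag{9}$$

(ii) For all large $n$, there are two candidates and a finite set of means on which $\min(R_1,R_2)\le2$, while every estimator has maximal risk at least $C^{-1}(\log n)^{1/4}$.

Compare part (i) with Theorem 1 for the pilot $c=0$, so that $D\le1+a^2$ on the ball $\|\mu\|\le a$. Let $a\to\infty$.

First, suppose that $\log a\ll\log M\ll a$, and take $1-\alpha=1/\log M$. Then (4) and (9) show that the minimax regret on the ball is
$$\{1+o(1)\}\,\frac{a\log M}{\sqrt{2\pi}}.\tag{10}$$
Thus the first term of $r$ is exact, including its constant.

Second, take $M=1$ and $(1-\alpha)/\alpha=\sqrt a$. Every estimator with $G(0)\le\sqrt a$ has regret at least $C^{-1}a\log a$ at some $ae_i$. Theorem 1 gives $G(0)=O(1)$, so the second term of $r$ also has the right order.

Third, if $\log M\sim a$, the choice $\alpha=1/2$ gives a maximal regret of order at least $\log^2M$. No candidate set of fixed vectors forces a regret of larger order than $\log M$, by (F2).

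Finally, part (ii) shows that no remainder depending only on $q$ and on the best risk can be valid, if it is bounded on bounded sets. Some further quantity, such as $D$, is needed.

### 2.5. Implementation

The weights in Theorems 1 and 2 solve a minimax problem, and we do not know how to compute them efficiently. The following procedure is explicit. It combines cloning with the idea of sample amplification (Axelrod et al. 2020, 2024).

Choose a pilot with $t=1/2$, a number $\delta\in(0,1)$, and integers $K,H$. Put $s=(2\delta-\delta^2)^{1/2}$ and draw independent standard normal vectors $z,z'$.

1. Set $y_1=y+z$, $y_2=y-z$, and $c=c(y_1)$.
2. Form a surrogate sample and a validation sample:
$$\widetilde y=\tfrac12\{y_1+c+(1-\delta)(y_2-c)+\sqrt2\,sz'\},\qquad u=y_2-\sqrt2(1-\delta)z'/s .$$
3. Order and fit the nested candidates using $\widetilde y$ in place of $y$. Denote the averages by $\widetilde\mu(w)$ and their losses by $\widetilde L(w)$.
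4. Let $\widetilde w$ be the mean of the distribution on $\mathcal W_{K,H}$ proportional to $\exp\{-\delta\|u-\widetilde\mu(w)\|^2/8\}$.

The exponent in Step 4 is a sum of functions of the individual $\gamma_k$. Once the fits are available, a forward–backward recursion therefore gives $\widetilde w$ in $O(qKH)$ operations.

**Theorem 4.**

(i) The vector $u$ is independent of $\widetilde y$. The total variation distance between the distributions of $\widetilde y$ and $y$ is at most $\delta\sqrt D/5$.

(ii) Suppose that $\delta\sqrt D\to0$, $K\to\infty$, $4^H\ge n+\|\mu\|^2$, and
$$\frac{K^{-2}v_q\log(2p)+\delta^{-1}KH\log(2q)}{\inf_{w\in\mathcal W}L(w)}\xrightarrow{p}0.\tag{11}$$
Then $\widetilde L(\widetilde w)/\inf_{w\in\mathcal W}\widetilde L(w)\xrightarrow{p}1$.

By part (i), the oracle loss $\inf_w\widetilde L(w)$ has asymptotically the same distribution as the oracle loss on the full data, whatever the selection rule. Ordinary sample splitting offers no such guarantee. Choosing the tuning parameters requires upper bounds for $D$ and $\|\mu\|$.

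## 3. An Example

Let $X=I_n$, and let $\mu$ have $\lceil\sqrt n\rceil$ entries equal to $n$ and all others zero. The LASSO path orders the predictors by $|y_i|$. Take all nested models in this order, starting from the null model.

The criterion of Zhang et al. (2020) is $\|y-\widehat\mu(w)\|^2+\phi_n\sum_kw_kv_k$. Here it separates over coordinates, and its minimizer multiplies $y_i$ by $\{1-\phi_n/(2y_i^2)\}_+$. Put $\tau=(\phi_n/2)^{1/2}$. Each null coordinate contributes at least $\Pr(|\epsilon_i|>\tau+1)$ to the risk. For $\phi_n=\log n$, the risk is therefore at least $n^{3/4-o(1)}$. For the Mallows choice $\phi_n=2$, it is at least of order $n$.

The candidate with $\lceil\sqrt n\rceil$ predictors is the true model except with probability at most $Cn\exp(-n^2/8)$. Its risk is $\{1+o(1)\}\sqrt n$, so (7) gives $R(\widehat w)\le\{1+o(1)\}\sqrt n$. The example lies outside the assumptions of Zhang et al. (2020). It shows that applying these penalties to a data-dependent ordering can lose a polynomial factor.

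## 4. Discussions

With normal errors of known variance, choosing the candidates from the data has a cost of order $\sqrt D$ times a logarithm. This cost is unavoidable in general, and it is small enough to leave asymptotic optimality intact under Conditions (C.1) and (C.2).

Several questions remain. We have not treated unknown variance or nonnormal errors. The sharp remainder is attained by weights whose existence is proved but which we cannot compute efficiently, and the explicit procedure uses surrogate candidates. We do not claim that the exponent $2/3$ in Theorem 2 is optimal. Finally, for two candidates with bounded best risk, the worst-case regret lies between orders $(\log n)^{1/4}$ and $\sqrt n\log n$. Its exact order is not determined here.

## Appendix

### A.1. Proof of Lemma 1

For $j$ in the support of $J$, let
$$\rho_j(y)=\Pr(J=j\mid y),\qquad m_j(y)=E(\mu\mid y,J=j),\qquad m=\sum_j\rho_jm_j .$$
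Differentiating the normal densities gives
$$\nabla\log\rho_j=m_j-m.\tag{A.1}$$
This gradient is bounded because $\mu$ has finite support.

For $t>0$, let $z$ be an independent standard normal vector and put
$$y_1=y+\{(1-t)/t\}^{1/2}z,\qquad y_2=y-\{t/(1-t)\}^{1/2}z .$$
Given $(\mu,J)$, these vectors are independent, with mean $\mu$ and covariances $I_n/t$ and $I_n/(1-t)$. Also $y=ty_1+(1-t)y_2$. For $t=0$, take $y_2=y$ and omit $y_1$. Write $c=c(y_1)$ and
$$W=(y_2-\mu)^{\mathrm T}(\mu-c).$$

Condition on $(\mu,J,y_1,c)$ and integrate by parts in $y_2$. The variance $1/(1-t)$ cancels the factor $1-t$ from the chain rule, so (A.1) yields
$$E\{W\log\rho_J(y)\}=E\{(\mu-c)^{\mathrm T}(m_J-m)\}.$$
Given $y$, the pilot $c$ is independent of $J$, and $E(m_J-m\mid y)=0$. Hence the term in $c$ vanishes. Moreover,
$$E\{\mu^{\mathrm T}(m_J-m)\}=E\{m_J^{\mathrm T}(m_J-m)\}=E\|m_J-m\|^2.$$
We obtain the identity
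$$E\|m_J-m\|^2=E\{W\log\rho_J(y)\}.\tag{A.2}$$

Let $\Lambda=e^{-\Delta_J}/\rho_J(y)$. Conditioning on $y$ shows that $E\Lambda\le1$. Since $\rho_J\le1$, with $W_-=\max(-W,0)$ we have
$$W\log\rho_J\le W_-\log(1/\rho_J)\le W_-\{\Delta_J+\log(e+\Lambda)\}.$$
Given $(\mu,J)$, the variable $W$ is a scale mixture of centered normals with variance $D-1$. Therefore
$$E(W_-\mid\mu,J)\le\{D/(2\pi)\}^{1/2},\qquad E(W_-^2\mid\mu,J)\le D/2.$$
The function $\log^2(e+x)$ is concave for $x\ge0$. With $A=E(\Lambda\mid\mu,J)$, the Cauchy–Schwarz and Jensen inequalities give
$$E(W\log\rho_J\mid\mu,J)\le\{D/(2\pi)\}^{1/2}\Delta_J+(D/2)^{1/2}\log(e+A).$$
Because $D\ge1$,
$$\sqrt D\log(e+A)\le\sqrt D\log(e\sqrt D+A)\le\sqrt D\log(e\sqrt D)+A/e .$$
Take expectations, and use $EA\le1\le E\sqrt D$ and $1+1/e<\log4$. Together with (A.2), this proves (3). ∎

### A.2. Proof of Theorem 1

First let $(\mu,J)$ have any distribution as in Lemma 1. Put $f_j=\widehat\mu(w^{(j)})$ and consider the weight rule $w=\sum_j\rho_jw^{(j)}$, for which $\widehat\mu(w)=\sum_j\rho_jf_j$. Convexity gives
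$$\|\widehat\mu(w)-m\|^2\le\sum_j\rho_j\|f_j-m_j\|^2.$$
Using the orthogonality of conditional expectations twice,
$$\begin{aligned}E\|\widehat\mu(w)-\mu\|^2&=E\|\widehat\mu(w)-m\|^2+E\|m-m_J\|^2+E\|m_J-\mu\|^2\\&\le E\|f_J-m_J\|^2+E\|m_J-\mu\|^2+E\|m-m_J\|^2\\&\le E\|f_J-\mu\|^2+E\,r\{\Delta_J,D(\mu)\}.\end{aligned}\tag{A.3}$$

We next remove the prior. Regard the weight rules as a subset $\mathcal K$ of the space of $\mathbb R^q$-valued functions that are square integrable under $\mathrm{Normal}(0,I_n)$. All distributions in (1) have the same null sets. The set $\mathcal K$ is closed, bounded, and convex, and hence weakly compact. For each $j$ and each $\mu$ with $D(\mu)<\infty$, define
$$g_{\mu,j}(w)=R(w)-R(w^{(j)})-r\{\Delta_j,D(\mu)\},$$
with the risks evaluated at $\mu$. This function is finite and convex on $\mathcal K$. It is norm continuous by dominated convergence along almost everywhere convergent subsequences, since $L(w)\le\sum_k\|\widehat\mu_k-\mu\|^2$. It is therefore weakly lower semicontinuous.

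Take finitely many of these functions, $g_1,\dots,g_N$. The minimax theorem (Sion 1958) and (A.3) give
$$\min_{w\in\mathcal K}\max_ig_i(w)=\sup_\alpha\min_{w\in\mathcal K}\sum_i\alpha_ig_i(w)\le0,$$
where $\alpha$ ranges over probability vectors. Thus the weakly closed sets $\{w\in\mathcal K:g_{\mu,j}(w)\le0\}$ have the finite intersection property. By compactness they have a common element, and a Borel version of it satisfies (4). The bound is trivial when $D(\mu)=\infty$.

For the last assertion, take the vertices of $\mathcal W$ as competitors, with $\Delta_j=\log q$. ∎

### A.3. Proof of Corollary 1

We use Maurey's sampling argument (Pisier 1981). For each $K\ge1$, take as competitors the $q^K$ equally weighted averages indexed by $K$-tuples of candidates, with $\Delta=K\log(2q)$. Then $\sum e^{-\Delta}=\sum_K2^{-K}=1$.

Fix $w$ and draw the $K$ indices independently from $w$. The expected risk of the resulting average is $R(w)+V(w)/K$. Since $r(K\Delta,D)\le Kr(\Delta,D)$, Theorem 1 gives
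$$R(\widehat w)\le R(w)+V(w)/K+Kr_0 .$$
Choose $K=\max[1,\lceil\{V(w)/r_0\}^{1/2}\rceil]$.

If $S$ is the support of $\widehat\beta_k$, then $\|\mu-P_S\mu\|\le\|X\widehat\beta_k-\mu\|$. Insert this $S$ in (5) and take expectations to obtain the bound on $D$. ∎

### A.4. Proof of Lemma 2

The grid has $2KH$ positive points. A sequence $1=\gamma_1\ge\dots\ge\gamma_q$ on the grid is determined by the number of its terms at or above each positive point. Each such number lies in $\{1,\dots,q\}$, which proves the count.

Let $U$ be uniform on $(0,1)$. If $\gamma_k$ lies between consecutive grid points $g<g'$, put $\gamma_k'=g'$ when $U\le(\gamma_k-g)/(g'-g)$, and $\gamma_k'=g$ otherwise. Using the same $U$ for all $k$ preserves monotonicity, so the $\gamma'_k$ define some $w'\in\mathcal W_{K,H}$.

Let $h_k=\min(\gamma_k,1-\gamma_k)$. We have $E\gamma_k'=\gamma_k$ and $g'-g\le\max(h_k,2^{-H})/K$. Hence
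$$\mathrm{var}(\gamma_k')\le(h_k^2+4^{-H})/(4K^2).$$
The matrices $Q_k=P_k-P_{k-1}$, with $P_0=0$, are mutually orthogonal projections, and $P(w)=\sum_k\gamma_kQ_k$. Therefore
$$E_{w'}L(w')=L(w)+\sum_k\mathrm{var}(\gamma_k')\|Q_ky\|^2.$$
Finally, $h_k\le2\gamma_k(1-\gamma_k)$ and $\{I_n-P(w)\}y=\epsilon-\{P(w)y-\mu\}$. It follows that
$$\sum_kh_k^2\|Q_ky\|^2\le4\|P(w)\{I_n-P(w)\}y\|^2\le8\|P(w)\epsilon\|^2+8L(w).$$
The last three displays imply (6). ∎

### A.5. Proof of Theorem 2

Let $\Xi=\max_S\{\|P_S\epsilon\|^2-4|S|\log(2p)\}$, which is nonnegative. Since $E\exp(\chi^2_k/4)=2^{k/2}$,
$$Ee^{\Xi/4}\le\sum_S2^{|S|/2}(2p)^{-|S|}\le e,$$
and so $E\Xi\le4$. We have $P^2(w)=\sum_k(\gamma_k^2-\gamma_{k+1}^2)P_k$, and these coefficients sum to one. Thus, however the models were selected,
$$\|P(w)\epsilon\|^2\le4T(w)\log(2p)+\Xi.\tag{A.4}$$

Use the pilot in (5). Fix $w\in\mathcal W$, and let $k$ be the last index with $\gamma_k\ge1/2$. Then $v_k\le4T(w)$. The matrix $I_n-P(w)$ commutes with $P_k$ and has eigenvalues at least $1/2$ on the range of $I_n-P_k$. Hence
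$$\|\mu-P_k\mu\|\le2\|\mu-P(w)\mu\|\le2L(w)^{1/2}+2\|P(w)\epsilon\|.$$
Insert $S=S_k(y)$ in (5), use (A.4), and take expectations. This gives $D\le CB(w)$. Inserting $S=\emptyset$ instead gives $\log D\le C\ell_n$.

Apply Theorem 1 to the elements of all the sets $\mathcal W_{K,H}$, with $\Delta=2KH\log(2q)$. This is permitted because Lemma 2 gives $\sum e^{-\Delta}\le\sum_{K,H}4^{-KH}\le1$. The resulting rule $\widehat w$ depends on neither $\mu$ nor $w$.

Let $H$ be the least positive integer with $4^H\ge n+\|\mu\|^2=E\|y\|^2$, so that $H\le C\ell_n$. By (6) and (A.4), some element of $\mathcal W_{K,H}$ has risk at most $R(w)+CB(w)/K^2$. Therefore, for every $K$,
$$R(\widehat w)\le R(w)+CB(w)K^{-2}+CKB(w)^{1/2}\ell_n^2 .$$
The choice $K=\lceil B(w)^{1/6}\ell_n^{-2/3}\rceil$ proves (7).

At the minimizer of $R$, Conditions (C.1) and (C.2) give $B\ell_n^2=o(\xi_n^{3/2})$. Hence $B^{2/3}\ell_n^{4/3}=o(\xi_n)$. Also $\ell_n=o(\xi_n^{1/4})$, so $B^{1/2}\ell_n^2=(B\ell_n^2)^{1/2}\ell_n=o(\xi_n)$. This proves (8). ∎

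### A.6. Proof of Theorem 3

(i) Let $Z$ be standard normal with density $\varphi$. Note that $a>1$ and $N\varphi(a)=(2\pi)^{-1/2}$. At $\mu=0$, the null model has risk zero. At $\mu=ae_i$, the candidate for the block containing $i$ has risk at most
$$\frac{a^2}2+1+NE(Z^2;|Z|>a)\le\frac{a^2}2+1+\frac{2(a+1/a)}{\sqrt{2\pi}}\le\frac{a^2}2+3a.\tag{A.5}$$

Put prior mass $1-\alpha$ on $0$ and $\alpha/n$ on each $ae_i$. Let $\rho$ be the posterior probability of $ae_1$. By symmetry, the Bayes risk is
$$E\|\mu\|^2-E\{\mu^{\mathrm T}E(\mu\mid y)\}=\alpha a^2\{1-E(\rho\mid\mu=ae_1)\}.$$
When $\mu=ae_1$, the likelihood ratio of $ae_1$ to $0$ is $e^{aZ+a^2/2}=Ne^{aZ}$. Discarding the other alternatives from the posterior denominator gives $\rho\le(1+e^{b-aZ})^{-1}$. Thus
$$E(\rho\mid\mu=ae_1)\le1-\Phi(b/a)+E(e^{aZ-b};aZ<b)\le1-\Phi(b/a)+1/a.$$
The Bayes risk is at least $\alpha\{a^2\Phi(b/a)-a\}$. Subtracting $\alpha$ times (A.5) proves (9).

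(ii) Choose $a\ge2$ so that $\theta:=ne^{-a^2/8}$ equals $a^{-1/2}$. Then $a^2\sim8\log n$. Take the means $\{0,a\}^n$. Let $\widehat\mu_1$ be the point of this set nearest to $y$ among those with an even number of nonzero entries, and define $\widehat\mu_2$ likewise with an odd number.

The candidate of the correct parity can differ from $\mu$ only in an even number $k$ of entries. A given point differing in $k$ entries is at least as close to $y$ as $\mu$ with probability $1-\Phi(a\sqrt k/2)\le a^{-1}e^{-ka^2/8}$. The risk of this candidate is therefore at most
$$\sum_{k\ge2}\binom nk ka\,e^{-ka^2/8}\le a\sum_{k\ge2}\frac{\theta^k}{(k-1)!}\le2a\theta^2=2 .$$

Under the uniform prior, the coordinates are independent. If $\rho$ is the posterior probability that a coordinate equals $a$, its posterior variance is $a^2\rho(1-\rho)\ge a^2\min(\rho,1-\rho)/2$. Also $E\min(\rho,1-\rho)=1-\Phi(a/2)$. The Bayes risk is thus at least
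$$na^2\{1-\Phi(a/2)\}/2\ge C^{-1}a\theta=C^{-1}\sqrt a .\qquad∎$$

### A.7. Proof of Theorem 4

(i) Let $\widetilde y_2=c+(1-\delta)(y_2-c)+\sqrt2\,sz'$. Given $(y_1,c)$, the vectors $\widetilde y_2$ and $u$ are jointly normal and uncorrelated, with
$$\widetilde y_2\sim\mathrm{Normal}\{\mu-\delta(\mu-c),2I_n\},\qquad u\sim\mathrm{Normal}(\mu,2s^{-2}I_n).$$
The second distribution does not involve $(y_1,c)$. Hence $u$ is independent of $\widetilde y=(y_1+\widetilde y_2)/2$.

The conditional total variation distance between $\widetilde y_2$ and $y_2$ is at most $\delta\|\mu-c\|/(2\sqrt\pi)$. Its expectation is at most $\delta\sqrt D/(2\sqrt{2\pi})\le\delta\sqrt D/5$. Since $y=(y_1+y_2)/2$, the claim follows.

(ii) Let $\widetilde L^*=\inf_w\widetilde L(w)$, and define $\widetilde\Xi$ as in Section A.5 with $\widetilde y-\mu$ in place of $\epsilon$. Since $s^2\ge\delta$, fact (F2) applies conditionally on $\widetilde y$ with $\beta=8/\delta$. Combine it with Lemma 2 and (A.4), both of which hold for every value of the data. This gives
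$$E\{\widetilde L(\widetilde w)-\widetilde L^*\mid\widetilde y\}\le\frac{2\widetilde L^*+8v_q\log(2p)+2\widetilde\Xi+4^{-H}\|\widetilde y\|^2}{K^2}+\frac{16KH\log q}{\delta}.$$

Divide the right side by $\widetilde L^*$ and regard the result as a function of $\widetilde y$. Evaluated at $y$, this function tends to zero in probability. This follows from (11), $K\to\infty$, $\Xi=O_p(1)$, and $4^{-H}\|y\|^2=O_p(1)$. By part (i), the same is true at $\widetilde y$. Since $\widetilde L(\widetilde w)\ge\widetilde L^*$, the conditional Markov inequality completes the proof. ∎
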